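# Counting replicates in gene perturbation experiments: Exact limits on power under FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Chen and Wong test for strong effects against a Gaussian background of variance $\tau^2$. They prove FDR control and oracle power when each gene's variance is estimated with a fixed number $m\ge5$ of degrees of freedom. Their p-values, however, use a null distribution that depends on the unknown variance of the gene. We show that this dependence cannot in general be removed, and we determine its cost.

Suppose that $\tau^2>0$ is fixed, the variances lie in a known interval $[1,C]$, and $k$ of the $N$ genes are non-null, with $k\to\infty$ and $k\le N^{1-\epsilon}$. We find the minimax power under FDR control up to $o(1)$, for every sequence $m$ and all effect distributions. If $C>2+\tau^{-2}$ and the FDR level is at most $1/2$, the power of their oracle is attainable if and only if $m/(\log N)^{5/4}\to\infty$. We also compute the limiting loss in the critical window. With Satterthwaite's approximation in place of the unknown distribution, the FDR tends to one whenever $m\le(\log N)^{3/2}/\log\log N$.

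## 1 Introduction

Knocking down a transcription factor moves the expression of many genes besides its direct targets. Guan, Chen and Wong (2018), hereafter GCW, model these indirect effects as $N(0,\tau^2)$ and look for genes that stand out from this background. For gene $i$ they observe an effect estimate $x_i$ and an estimate $s_i$ of its sampling variance $v_i$. They refer $x_i^2/(\tau^2+s_i)$ to its null distribution $F_i$ and apply the Benjamini–Hochberg (BH) procedure. Their theorems say that an iterated empirical Bayes (ITEB) estimate can replace $\tau^2$ in the denominator with no asymptotic loss of FDR control or power.

The distribution $F_i$ depends on $v_i/\tau^2$, and it is taken as given in those theorems. With few replicates, $v_i$ cannot be estimated consistently. This leaves two questions:

1. How much power can a procedure computed from the data have?
2. How many replicates does it need to reach the benchmark of GCW?

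We answer both in the sparse regime. The lower bound covers all procedures, including those that pool information across genes and know $\tau^2$ and the effect distributions. A step-up rule based on the profile likelihood attains it, apart from a trivial gain from randomization. When the range of variances is wide enough, the benchmark is within reach exactly when $m\gg(\log N)^{5/4}$. This obstruction is created by the background. For $\tau=0$ the benchmark is BH applied to t-tests, which is computable for every $m$.

The closest earlier result is the sharp multiple testing boundary of Abraham, Castillo and Roquain (2024), which gives the limiting minimax risk when the noise distribution is known. We borrow their device of hiding one signal in each of $k$ blocks. Here every gene has its own nuisance parameter, and the number of replicates may grow at any rate. Fan, Hall and Yao (2007) and Liu and Shao (2014) determine sample sizes at which particular calibrations of t-tests are accurate. Ignatiadis and Sen (2025), Barber and Samworth (2025), Ling, Hong and Ignatiadis (2025) and Ignatiadis and Roquain (2026) pool variance information to test for zero effects. Ling et al. also exhibit FDR inflation for Welch's test in simulations. To our knowledge, none of these works gives the optimal power as a function of $m$.

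Section 2 sets up the model and the procedures, and Section 3 states the limits on power. Section 4 turns to the calibration of p-values, where a second threshold appears. Proofs are in the appendices.

## 2 Statistical model and testing procedures

### 2.1 Statistical model

Let $A_0$ and $A_1$ be the null and non-null genes, with $|A_1|=k$. Independently across genes,
$$
x_i\mid\mu_i\sim N(\mu_i,v_i),\qquad s_i\sim v_i\chi^2_m/m,\qquad
\mu_i\sim\begin{cases}N(0,\tau^2),&i\in A_0,\\ g_i,&i\in A_1,\end{cases}
$$
where $s_i$ is independent of $(\mu_i,x_i)$. The distributions $g_i$ are arbitrary, and $v_i\in[1,C]$ as in GCW.

A configuration $\theta$ specifies $A_1$, the $g_i$ and the $v_i$. Let $\Theta$ be the set of all configurations. A *signal list* $\mathbf g=((g_j,w_j))_{j\le k}$ consists of $k$ effect distributions and $k$ variances in $[1,C]$. Let $\Theta(\mathbf g)$ contain the configurations whose non-null genes are described by $\mathbf g$. Their positions and the null variances are left free.

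A procedure is a possibly randomized rejection set $R$. We write
$$
\mathrm{FDR}_\theta(R)=E_\theta\frac{|R\cap A_0|}{|R|\vee1},\qquad
\mathrm{Pow}_\theta(R)=E_\theta\frac{|R\cap A_1|}{k}.
$$

### 2.2 Testing procedures

Let $W_i=x_i^2/(\tau^2+s_i)$, and let $\tilde F_v$ be its survival function for a null gene with variance $v$. The *Welch oracle* $R^\circ$ applies BH at level $\alpha$ to the p-values $\tilde F_{v_i}(W_i)$. These are the p-values of the oracle test in the power theorem of GCW.

For a computable procedure, put $I(r)=r-1-\log r$ and
$$
Q_v(x,s)=\frac{x^2}{2(\tau^2+v)}+\frac m2I(s/v),\qquad T(x,s)=\min_{1\le v\le C}Q_v(x,s).
$$
Up to a function of $s$ and a bounded term, $T$ is the negative null log-likelihood with the variance profiled out.

---

**Profile step-up procedure $\hat R$**

Input: $(x_i,s_i)_{i\le N}$, $m$ and $C$. Set $\delta=3\log\log N$.

1. Compute $\hat\tau^2=\big[N^{-1}\sum_i\{\min(x_i^2,\log^2N)-s_i\}\big]_+$.
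2. Let $\hat T_i$ be $T(x_i,s_i)$ with $\hat\tau^2$ in place of $\tau^2$.
3. Find the largest $j$ such that at least $j$ genes satisfy $\hat T_i\ge\log(N/j)+\delta$, and reject those genes. If there is no such $j$, reject nothing.

---

## 3 Limits on power

The following assumption is in force throughout, and limits are taken as $N\to\infty$.

**Assumption 3.1.** The constants $\tau^2>0$, $C>1$, $\epsilon\in(0,1)$ and $\alpha\in(0,1/2]$ are fixed. The number of non-nulls satisfies $k\to\infty$ and $k\le N^{1-\epsilon}$. The integer $m\ge1$ may depend on $N$ in any way.

Write $L=\log(N/k)$, so that $L\asymp\log N$. For a signal list, define
$$
\Pi(\mathbf g)=\frac1k\sum_{j=1}^kP_{g_j,w_j}\{T(x,s)>L\},
$$
where $P_{g,w}$ is the law of a non-null gene with effect distribution $g$ and variance $w$.

**Theorem 3.2 (Lower bound on missed signals).** *Uniformly over signal lists $\mathbf g$ and procedures $R$, which may depend on $\tau^2$, $k$ and $\mathbf g$,*
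$$
\inf_{\theta\in\Theta(\mathbf g)}\mathrm{Pow}_\theta(R)\le\Pi(\mathbf g)+\{1-\Pi(\mathbf g)\}\sup_{\theta\in\Theta(\mathbf g)}\mathrm{FDR}_\theta(R)+o(1).
$$

**Theorem 3.3 (Attainment).** *Uniformly over $\mathbf g$ and $\theta\in\Theta(\mathbf g)$,*
$$
\mathrm{FDR}_\theta(\hat R)\to0,\qquad \mathrm{Pow}_\theta(\hat R)\ge\Pi(\mathbf g)-o(1).
$$

**Remark 3.4.** Reject every gene with probability $\alpha-\sup_\theta\mathrm{FDR}_\theta(\hat R)$, and use $\hat R$ otherwise. This rule has FDR at most $\alpha$. The minimax power at level $\alpha$ is therefore
$$
\alpha+(1-\alpha)\Pi(\mathbf g)+o(1),
$$
and one procedure attains it for all $\mathbf g$.

We now compare this limit with the Welch oracle. Define the regret
$$
\mathcal R_N=\inf_{R:\ \sup_\Theta\mathrm{FDR}_\theta(R)\le\alpha}\ \sup_{\theta\in\Theta}\{\mathrm{Pow}_\theta(R^\circ)-\mathrm{Pow}_\theta(R)\}.
$$
Let $f_v=v/(\tau^2+v)$, let $\Phi$ be the standard normal distribution function, and put
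$$
D=2\sqrt2\max_{1\le v\le C}f_v^{5/2}(1-f_v),\qquad
\Psi(d)=\sup_{b\in\mathbb R}\{(1-\alpha)\Phi(b+d)-\Phi(b)\}.
$$
The function $\Psi$ is continuous and nondecreasing, with $\Psi(0)=0$ and $\Psi(\infty)=1-\alpha$. It is positive for $d>0$, because $\Phi(b+d)/\Phi(b)\to\infty$ as $b\to-\infty$.

**Theorem 3.5 (Exact regret).**

1. *If $m$ is fixed, then*
$$
\mathcal R_N\to\Big[P\Big\{\frac{\chi_m^2}{m}<\frac{\tau^2(C-1)}{\tau^2+1}\Big\}-\alpha\Big]_+.
$$
2. *If $m\to\infty$, $m=O(L)$ and $C>2+\tau^{-2}$, then $\mathcal R_N\to1-\alpha$.*
3. *If $m/L\to\infty$ and $m/L^{5/4}\to\kappa\in[0,\infty]$, then $\mathcal R_N\to\Psi(D/\kappa^2)$.*

When $C>2+\tau^{-2}$, the limit in part 1 is positive, since $P(\chi_m^2<m)>1/2$. Passing to subsequences gives the threshold.

**Corollary 3.6 (Number of replicates).** *If $C>2+\tau^{-2}$, then*
$$
\mathcal R_N\to0\quad\Longleftrightarrow\quad m/(\log N)^{5/4}\to\infty.
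$$
*Among sequences with $m/\log N\to\infty$, this equivalence holds for every $C>1$.*

**Remark 3.7.** Take $\tau^2=1$, $C=7$ and $m=8$, which corresponds to five replicates in each of two groups. Give every non-null gene variance 1, with $\mu_i^2/(2L)$ uniform on $[7.5,7.9]$. The calculation for part 1 shows that the Welch oracle has limiting power above $P(\chi^2_8<22)>0.99$, while $\Pi(\mathbf g)\to0$. Every procedure with FDR at most $\alpha$ then has worst-case power at most $\alpha+o(1)$, which can be achieved without looking at the data. This does not contradict the theorems of GCW. It shows that their access to $F_i$ is essential.

Proofs of Theorems 3.2, 3.3 and 3.5 are in Appendix A.

## 4 Extension to the calibration of p-values

In their Section 4, GCW approximate $F_i$ by the $F_{1,d_i}$ distribution, following Satterthwaite (1946). In our notation, $d_i=m(1+\tau^2/s_i)^2$. Let $R^S$ be BH at level $\alpha$ applied to the resulting p-values, computed with the true $\tau^2$.

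**Theorem 4.1 (Failure of Satterthwaite's approximation).** *If $m\le(\log N)^{3/2}/\log\log N$, then $\inf_{\theta\in\Theta}\mathrm{FDR}_\theta(R^S)\to1$.*

The failure occurs at every configuration, including those with equal variances. It extends into the range where Corollary 3.6 makes the oracle's power attainable.

One may ask whether a better approximation exists. Call a test *monotone* if it rejects when $x^2>H(s)$ for a nondecreasing function $H:(0,\infty)\to[0,\infty]$, which may depend on $\tau^2$, $C$ and $m$. Write $A_H(v)$ for its null rejection probability at variance $v$.

**Theorem 4.2 (Threshold for calibration).** *Let $a_N\to0$ and $2\log(1/a_N)/m\to\ell_0\in(0,\infty)$. Put $\ell^*=3/2+\log4$.*

1. *If $\ell_0<\ell^*$, there are monotone tests with $\sup_{v\in[1,C]}|A_H(v)/a_N-1|\to0$.*
2. *If $\ell_0>\ell^*$ and $1<\tau^2/2<C$, there is $c>0$ such that, for large $N$, every monotone test with $\sup_{v\in[1,C]}A_H(v)\le a_N$ has $A_H(\tau^2/2)\le a_N^{1+c}$.*

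**Remark 4.3.** At the smallest BH cut-off, $a_N=\alpha/N$, the threshold is $m\sim(2/\ell^*)\log N\approx0.693\log N$. The constant $\ell^*$ marks the appearance of a second mode in $v\mapsto e^{-Q_v}$. Multiple modes of the Behrens–Fisher likelihood are studied by Drton (2008). The construction in part 1 is a likelihood ratio correction of the kind analyzed by Jensen (1992). What the theorem adds is the point beyond which no monotone correction works.

## 5 Discussion

A non-null gene competes with null genes whose variances are larger but have been underestimated. The Welch oracle separates the two through $F_i$. A procedure computed from the data needs replicates to do so. In part 3 of Theorem 3.5, the least favorable configurations have $\max_i v_i/\min_i v_i\to1$, so even mild heterogeneity causes the loss.

The power bounds are asymptotic and take the worst case over null variances. Pooling can do better at a favorable variance profile, and $\hat R$ is not tuned for moderate $N$. We have not treated unbounded variances or a non-null proportion that decays more slowly than every power of $N$.

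## Appendix A. Proofs of the theorems

Write $t=\tau^2$ and $\ell=2L/m$. Positive constants $c$ and $K$ depend only on the fixed parameters and may change between lines. We take $N$ large, and use $e^{-\delta}\le L^{-3}$ and $\delta=o(\sqrt L)$. Define
$$
H_u(s)=\max_{1\le v\le C}(t+v)\{2u-mI(s/v)\},\qquad
\lambda_v(u)=\max_{r>0}\frac{t+v}{t+vr}\{2u-mI(r)\}.
$$
Then $T(x,s)\le u$ if and only if $x^2\le H_u(s)$. The next four lemmas are proved in Appendix B.

**Lemma A.1.** *Let $Z\sim N(0,1)$ and $Y\sim\chi^2_m/m$ be independent.*

1. *For $u\ge0$, we have $P\{mI(Y)\ge2u\}\le2e^{-u}$ and $P\{Z^2+mI(Y)\ge2u\}\le(1+2u)e^{-u}$.*
2. *If $z\ge0$, $0<r\le1$ and $2u=z^2+mI(r)$, then $P(|Z|>z,\,Y<r)\ge ce^{-u}/(1+u)$.*

**Lemma A.2.** *Uniformly in $g$ and $w\in[1,C]$, $P_{g,w}(|T-L|\le3\delta)\to0$.*

**Lemma A.3.** *For each $w\in[1,C]$ there is a distribution $\pi_w$ on $[1,C]\cap[w-4C\sqrt\ell,\,w+4C\sqrt\ell]$ with the following property. Let $p_0$ be the density of a null observation whose variance is drawn from $\pi_w$. Let $p_1$ be the density of $P_{g,w}$, for any $g$. Then*
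$$
\frac{p_1(x,s)}{p_0(x,s)}\le KLe^{T(x,s)}\quad\text{whenever }T(x,s)\le L\text{ and }mI(s/w)\le L.
$$

**Lemma A.4.** *Uniformly over $\mathbf g$ and $\theta\in\Theta(\mathbf g)$,*
$$
\mathrm{Pow}_\theta(R^\circ)=\frac1k\sum_{j=1}^kP_{g_j,w_j}\{x^2>\lambda_{w_j}(L)(t+s)\}+o(1).
$$

### Proof of Theorem 3.2

We put a prior on $\Theta(\mathbf g)$. Form $k$ disjoint blocks of $n=\lfloor N/k\rfloor$ genes. Place signal $j$ uniformly at random in block $j$. The other genes of that block are null, with independent variances drawn from $\pi_{w_j}$. Blocks are independent, and leftover genes are null with variance $w_1$. Expectations below include this prior.

Let $B_j=\{(x,s):T(x,s)\le L-\delta,\ mI(s/w_j)\le L\}$. On $B_j$, the likelihood ratio $\Lambda_j$ of Lemma A.3 satisfies
$$
\Lambda_j\le KLe^{L-\delta}\le Kn/L^2.
$$
Let $R_j$ be the set of rejections in block $j$. Let $\xi_j$ be the indicator that signal $j$ is rejected, its observation lies in $B_j$, and $|R_j|\le L$. Write $E_{0j}$ for expectation when all genes in block $j$ follow the null mixture and the other blocks are unchanged. A change of measure gives
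$$
E\xi_j=\frac1nE_{0j}\Big[\mathbf 1\{|R_j|\le L\}\sum_{i\in R_j}(\Lambda_j\mathbf 1_{B_j})(x_i,s_i)\Big]\le\frac KL.\tag{1}
$$

Let $\hat\Pi$ be the fraction of signals whose observations fall outside their sets $B_j$. Its variance is at most $1/k$. By Lemmas A.1 and A.2, its mean is $\Pi(\mathbf g)+o(1)$. Thus $E|\hat\Pi-\Pi(\mathbf g)|\to0$.

Let $\mathcal E=\{|R|>k\sqrt L\}$. Outside $\mathcal E$, at most $k/\sqrt L$ blocks contain more than $L$ rejections. Hence, on every outcome,
$$
\frac{|R\cap A_1|}k\le\hat\Pi+(1-\hat\Pi)\mathbf 1_{\mathcal E}+L^{-1/2}+\frac1k\sum_j\xi_j.\tag{2}
$$
On $\mathcal E$ the false discovery proportion is at least $1-L^{-1/2}$, so
$$
P(\mathcal E)\le\sup_{\Theta(\mathbf g)}\mathrm{FDR}_\theta(R)+L^{-1/2}.
$$
Take expectations in (2) and use (1). The result follows because the smallest power is at most the average power under the prior. ∎

### Proof of Theorem 3.3

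Before its positive part is taken, $\hat\tau^2$ has bias $O(N^{-\epsilon}\log^2N)$ and variance $O(N^{-1}\log^4N)$. So $|\hat\tau^2-t|\le\log^{-2}N$ with probability tending to one, uniformly in $\theta$. We work on this event.

With $T_i=T(x_i,s_i)$, we have $|\hat T_i-T_i|\le T_i/\log^2N$. For $0\le u\le2\log N$, if either statistic is at least $u$, the other is therefore at least $u-1$.

Let $V_j$ count the nulls with $T_i\ge\log(N/j)+\delta-1$. Since $T_i\le Q_{v_i}(x_i,s_i)$, Lemma A.1 gives $EV_j\le Kje^{-\delta}\log N$. The false discovery proportion is at most $\max_jV_j/j$. As $V_j$ is nondecreasing, this maximum is at most $2\sum V_j/j$, where the sum is over $j=N$ and the powers of two below $N$. Its expectation is at most $Ke^{-\delta}\log^2N\to0$.

Let $S$ count the non-nulls with $T_i>L+3\delta$. If $S\ge ke^{-\delta}$, each of them has
$$
\hat T_i\ge L+2\delta\ge\log(N/S)+\delta,
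$$
so all are rejected. In either case $|\hat R\cap A_1|/k\ge S/k-e^{-\delta}$. Lemma A.2 gives $ES/k=\Pi(\mathbf g)+o(1)$. ∎

### Proof of Theorem 3.5

For a non-null gene with fixed effect $\mu$ and variance $v$, put
$$
\beta=P\{x^2\le H_L(s)\},\qquad\beta^\circ=P\{x^2\le\lambda_v(L)(t+s)\}.
$$
Theorem 3.2, Remark 3.4 and Lemma A.4 give
$$
\mathcal R_N=\sup_{\mu\in\mathbb R,\ v\in[1,C]}\{(1-\alpha)\beta-\beta^\circ\}+o(1).\tag{3}
$$
Indeed, a general signal list contributes an average of the expression in braces, and a list of identical point masses realizes any one value. The supremum is nonnegative, as $\mu\to\infty$ shows.

*Part 1.* For fixed $m$, uniformly in $v$, we have $H_L(s)/(2L)\to t+C$ in probability and $\lambda_v(L)/(2L)\to(t+v)/t$. For the second limit, the upper bound is immediate and $r=1/L$ gives the lower bound.

Consider a subsequence along which $v$ converges and $\mu^2/(2L)\to a\in[0,\infty]$. If $a>t+C$, then $\beta\to0$. Otherwise, with $Y\sim\chi_m^2/m$,
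$$
\beta^\circ\to P\Big\{\frac{(t+v)(t+vY)}t\ge a\Big\}\ge P\Big\{Y\ge\frac{t(C-1)}{t+1}\Big\}.
$$
This bounds (3) above by the stated limit. If $a<t+C$, then $\beta\to1$. Taking $v=1$ and $a\uparrow t+C$ gives the matching lower bound.

*Part 2.* Now $\ell\ge c$. Take $v=1$, and let $r<1$ be a maximizer in $\lambda_1(L)$. It satisfies
$$
(1/r-1)(t+r)=\ell-I(r)\ge\frac{t\ell}{t+1},
$$
where the inequality comes from comparing the objective with its value at 1. In particular, $r$ is bounded away from 1.

Put $v'=\min(C,1/r)$. We have
$$
(t+1/r)(t+r)=(t+1)^2+\frac{t(1-r)^2}r,\qquad(t+C)t>(t+1)^2.
$$
It follows that $(t+v')(t+r)\ge(1+c_1)(t+1)^2$ for a constant $c_1>0$. Also $I(1/v')\le I(r)$, and $s\to1$ in probability. With $q=\lambda_1(L)(t+1)\to\infty$, we obtain
$$
H_L(s)\ge m(t+v')\{\ell-I(r)-o_P(1)\}\ge\{1+c_1-o_P(1)\}q,
$$
whereas $\lambda_1(L)(t+s)=\{1+o_P(1)\}q$. The choice $\mu^2=(1+c_1/2)q$ gives $\beta\to1$ and $\beta^\circ\to0$. The supremum in (3) never exceeds $1-\alpha$.

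*Part 3.* Now $\ell\to0$. Define
$$
\mathcal H(s)=\max_{r>0}(t+s/r)\{\ell-I(r)\}.\tag{4}
$$
Then $H_L(s)\le m\mathcal H(s)$, with equality if $s/r\in[1,C]$ at a maximizer. Put $h^2=m\mathcal H(v)$, $h_\circ^2=\lambda_v(L)(t+v)$ and $f=f_v$. Then
$$
\frac{h^2}{m(t+v)}=\max_r\{\ell-I(r)\}(1-f+f/r),\qquad
\frac{h_\circ^2}{m(t+v)}=\max_r\frac{\ell-I(r)}{1-f+fr}.
$$
All maximizers, including those in (4), have $I(r)\le\ell$ and so tend to 1. The two first-order conditions are
$$
(1-f)r(1-r)=f(\ell+\log r),\qquad(1/r-1)(1-f+fr)=f\{\ell-I(r)\}.
$$
Each gives $1-r=f\ell\{1+o(1)\}$, uniformly in $v$. The ratio of the two objectives is
$$
(1-f+f/r)(1-f+fr)=1+f(1-f)\frac{(1-r)^2}r.
$$
The ratio of their maxima lies between the values of this expression at the two maximizers. Hence $h^2/h_\circ^2=1+f^3(1-f)\ell^2\{1+o(1)\}$. Since $h_\circ^2\sim2L(t+v)$,
$$
\frac{h-h_\circ}{\sqrt v}=2\sqrt2\,f^{5/2}(1-f)\frac{L^{5/2}}{m^2}\{1+o(1)\}.\tag{5}
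$$

It remains to account for the randomness of $s$. Both $\mathcal H(s)/\mathcal H(v)$ and $(t+s)/(t+v)$ lie between 1 and $s/v=1+O_P(m^{-1/2})$. Replacing $v$ by $s$ in these expressions thus moves either cut-off for $|x|$ by $O_P(\sqrt{L/m})=o_P(1)$. Uniformly in $\mu$ and $v$,
$$
\beta^\circ=\Phi\Big(\frac{h_\circ-|\mu|}{\sqrt v}\Big)+o(1),\qquad
\beta\le\Phi\Big(\frac{h-|\mu|}{\sqrt v}\Big)+o(1).
$$
For fixed $v\in(1,C)$ the second relation is an equality, since $s/r\in[1,C]$ with probability tending to one. Because $h_\circ\to\infty$, any fixed value of $b=(h_\circ-|\mu|)/\sqrt v$ is available. Substituting (5) into (3) and using the continuity of $\Psi$ gives the result. ∎

### Proof of Theorem 4.1

A Beta$(d/2,1/2)$ variable is stochastically larger than a Beta$(d/2,1)$ variable. Hence $P(F_{1,d}>w)\le(1+w/d)^{-d/2}$. Let $M(z)=\int_0^1e^{zy}\,dy$ and $f_s=s/(t+s)$. The Satterthwaite p-value $p$ is then at most $e^{-L}=k/N$ whenever
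$$
x^2\ge2L(t+s)M(f_s^2\ell).\tag{6}
$$
The right side increases with $s$.

Fix a null variance $v$. Let $z>0$ solve $\ell=z(1+te^z/v)$, and put $r=e^{-z}$ and $f=f_{vr}$. Then
$$
z=f\ell,\qquad\frac{t+v}{t+vr}=1-f+fe^z,\qquad1-\frac{I(r)}\ell=1-f+fe^{-z}M(z).
$$
Apply Lemma A.1(2) to the event that $s<vr$ and $x^2$ exceeds the cut-off (6) evaluated at $vr$. Its exponent is $u=L(1-G)$, where
$$
G=1-f+fe^{-z}M(z)-\frac{M(fz)}{1-f+fe^z}.
$$
The weighted arithmetic–geometric mean inequality, followed by Jensen's inequality, gives
$$
\{1-f+fe^{-z}M(z)\}(1-f+fe^z)\ge M(z)^f>M(fz).
$$
So $G>0$. As $\ell\to0$, we have $z\asymp\ell$, $f\to f_v$ and $M(z)^f-M(fz)\sim f(1-f)z^2/24$. As $\ell\to\infty$, we have $fz\to0$ and $fe^z\to v/t$, so $G\to f_v$. These limits are uniform in $v\in[1,C]$. By continuity, $G\ge c\min(1,\ell^2)$.

The condition on $m$ now gives $LG\ge c(\log\log N)^2$. Every null gene therefore has
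$$
P(p\le k/N)\ge\frac kN\cdot\frac{ce^{LG}}{1+L}\ge\frac{4kL}N.
$$
By independence and Chebyshev's inequality, at least $kL$ null p-values are at most $k/N$, with probability tending to one. Since $\alpha L\ge1$, BH then makes at least $kL$ rejections. At most $k$ of them are correct. ∎

### Proof of Theorem 4.2

*Part 1.* In this proof, redefine $\ell$ by $m^{-1/2}e^{-m\ell/2}=a_N$, so that $\ell\to\ell_0$. Let $\mathcal H$ be given by (4). The derivative in $r$ of the objective in (4) is
$$
r^{-2}\{tr(1-r)-s(\ell+\log r)\}.
$$
Its zeros lie in $(e^{-\ell},1)$ and solve $s=S(r):=tr(1-r)/(\ell+\log r)$. The sign of $S'$ is that of $(1-2r)(\ell+\log r)-(1-r)$. This is negative for $\ell<\ell^*$, because
$$
\min_{0<r<1/2}\Big\{\frac{1-r}{1-2r}-\log r\Big\}=\ell^*,
$$
with the minimum at $r=1/4$.

So the maximizer $r(s)$ is unique and smooth in $(s,\ell)$. The map $s\mapsto s/r(s)=t(1-r)/(\ell+\log r)$ is an increasing diffeomorphism of $(0,\infty)$. Denote its inverse by $v\mapsto s_v$. The function $\mathcal H$ is smooth and convex, with $\mathcal H'>0$ and $\mathcal H\ge t\ell$. Consequently
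$$
\psi_v(s)=\frac{\mathcal H(s)}{t+v}+I(s/v)
$$
satisfies $\psi_v''\ge s^{-2}$ and has its unique minimum, equal to $\ell$, at $s_v$.

Take $H=m\mathcal H+\eta$, where $\eta$ is a fixed smooth function with compact support in $(0,\infty)$. For large $m$, this function is positive and increasing. By the density formula (7) below,
$$
A_H(v)=\int_0^\infty2\Phi\Big(-\sqrt{\frac{H(s)}{t+v}}\Big)\frac{c_m}{s}e^{-mI(s/v)/2}\,ds.
$$
Mills' ratio applies uniformly because $\mathcal H\ge t\ell$. Laplace's method then gives, uniformly in $v\in[1,C]$,
$$
\frac{A_H(v)}{a_N}\to B(v)\exp\Big\{-\frac{\eta(s_v)}{2(t+v)}\Big\},\qquad
B(v)=\frac1{s_v}\Big\{\frac{2(t+v)}{\pi\mathcal H(s_v)\psi_v''(s_v)}\Big\}^{1/2},
$$
where the limit is evaluated at $\ell=\ell_0$. Since $v\mapsto s_v$ is a diffeomorphism, we can choose $\eta$ with $\eta(s_v)=2(t+v)\log B(v)$ for all $v\in[1,C]$.

*Part 2.* Put $v_0=t/2$ and
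$$
J_v(y,s)=\frac y{t+v}+I\{\min(1,s/v)\}.
$$
If a monotone test rejects at $(x^2,s)=(my,s)$, it also rejects at all larger $x^2$ and smaller $s$. By Lemma A.1(2), the bound $A_H\le a_N$ forces $J_v(y,s)\ge\ell_0-o(1)$. This holds uniformly over such tests, their rejected points and $v\in[1,C]$.

We claim that $J_{v_0}\ge\ell_0+c$ at all these points, for some $c>0$ and large $N$. Suppose not. Replace $s$ by $\min(s,C)$, which changes no $J_v$, and pass to a convergent subsequence. Its limit has $y\ge0$, $s>0$ and
$$
J_{v_0}(y,s)=\ell_0=\min_{v\in[1,C]}J_v(y,s).
$$
The minimizer $v_0$ is interior. With $r=s/v_0$, the first-order condition is $y=9v_0(1-r)_+$. Since $\ell_0>0$, it follows that $r<1$ and $\ell_0=2(1-r)-\log r$. The second derivative in $v$ at $v_0$ equals $(4r-1)/(3v_0^2)$, so $r\ge1/4$. This gives $\ell_0\le\ell^*$, a contradiction.

The claim and Lemma A.1(1) yield $A_H(v_0)\le Kme^{-m(\ell_0+c)/2}$, which is at most $a_N^{1+c'}$ for some $c'>0$. ∎

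## Appendix B. Proofs of the lemmas

### Proof of Lemma A.1

Chernoff's bound on the two tails of $Y$ gives the first inequality in part 1. Since $P(Z^2\ge2u)\le e^{-u}$, the variable $Z^2/2$ is stochastically smaller than a standard exponential. The second probability is therefore at most
$$
e^{-u}+\int_0^u2e^{-(u-y)}e^{-y}\,dy=(1+2u)e^{-u}.
$$

For part 2, the density of $vY$ is
$$
\frac{c_m}se^{-mI(s/v)/2},\qquad c_m=\frac{(m/2)^{m/2}e^{-m/2}}{\Gamma(m/2)}.\tag{7}
$$
By Stirling's formula, $c_m\sim\sqrt{m/(4\pi)}$, and $c_m\ge c\sqrt m$ for all $m$. On $0<y<1$, substitute $\zeta=\sqrt{mI(y)}$ in the density of $Y$. The result is
$$
\frac{2c_m\sqrt{I(y)}}{\sqrt m\,(1-y)}e^{-\zeta^2/2}\ge ce^{-\zeta^2/2},
$$
because $I(y)\ge(1-y)^2/2$ there. Thus $P(Y<r)\ge c\,\Phi(-\sqrt{mI(r)})$. Now apply $\Phi(-z)\ge ce^{-z^2/2}/\sqrt{1+z^2}$ to both independent factors. ∎

### Proof of Lemma A.2

The event $mI(s/w)>L$ has probability at most $2e^{-L/2}$. Outside it,
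$$
H_{L-3\delta}(s)\ge L/2,\qquad H_{L+3\delta}(s)-H_{L-3\delta}(s)\le12(t+C)\delta.
$$
So $|T-L|\le3\delta$ confines $|x|$ to an interval of length at most $K\delta/\sqrt L$, determined by $s$. The variable $x$ is independent of $s$, and its density is at most $(2\pi)^{-1/2}$. ∎

### Proof of Lemma A.3

Let $\mathcal V$ be the interval in the statement. Its length is at most $K\min(1,\sqrt\ell)$. Cut it into $\lceil L\rceil$ equal parts, and let $\pi_w$ be uniform on their midpoints.

Take $(x,s)$ as in the statement, and let $\hat v$ minimize $Q_v(x,s)$. Then $x^2\le KL$, and both $I(s/\hat v)$ and $I(s/w)$ are at most $\ell$. Since $I(r)\ge(\sqrt r-1)^2$, both $\sqrt{\hat v}$ and $\sqrt w$ are within $\sqrt{C\ell}$ of $\sqrt s$. Hence $\hat v\in\mathcal V$, and $|s-v|\le K(\ell+\sqrt\ell)$ for all $v\in\mathcal V$. On $\mathcal V$ we therefore have
$$
|\partial_vQ_v|\le\frac{x^2}{2(t+v)^2}+\frac{m|v-s|}{2v^2}\le KL(1+\ell^{-1/2}).
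$$
The midpoint $v$ nearest to $\hat v$ thus satisfies $Q_v\le T+K$. By (7),
$$
p_0(x,s)\ge\frac{c_m\,e^{-T-K}}{\lceil L\rceil\,s\sqrt{2\pi(t+C)}},\qquad p_1(x,s)\le\frac{c_m}{s\sqrt{2\pi}}.
$$
Dividing gives the result. ∎

### Proof of Lemma A.4

Under the null, $W$ has the law of $Z^2(t+v)/(t+vY)$. The event $W\ge\lambda_v(u)$ implies $Z^2+mI(Y)\ge2u$. Conversely, a maximizer $r$ in $\lambda_v(u)$ has $r\le1$ and $mI(r)\le2u$. The events $Y<r$ and $Z^2>2u-mI(r)$ together imply $W>\lambda_v(u)$. Lemma A.1 gives
$$
\frac{ce^{-u}}{1+u}\le\tilde F_v(\lambda_v(u))\le(1+2u)e^{-u}.\tag{8}
$$

By (8), a gene with $W_i>\lambda_{v_i}(L+\delta)$ has p-value at most $Kk/(NL^2)$. If at least $k/L$ non-nulls have this property, BH rejects all of them. In any case it misses at most $k/L$ of them.

If BH makes $j\ge kL$ rejections, at least $3j/4$ null p-values are at most $\alpha j/N$. Their number is binomial with mean at most $j/2$. By Chernoff's bound,
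$$
P(|R^\circ|\ge kL)\le\sum_{j\ge kL}e^{-cj}\to0.
$$
Outside this event, no gene with $W_i\le\lambda_{v_i}(L-\delta)$ is rejected, since (8) makes its p-value at least $ckL^2/N$.

Finally, $\lambda_v(u)\ge2u$, and $\lambda_v$ is Lipschitz with constant $2(t+C)/t$. Given $s_i$, the event $\lambda_{v_i}(L-\delta)<W_i\le\lambda_{v_i}(L+\delta)$ therefore confines $|x_i|$ to an interval of length at most $K\delta\sqrt{(t+s_i)/L}$. Its probability is $O(\delta/\sqrt L)$, uniformly over non-null genes. Averaging over these genes proves the lemma. ∎

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Annals of Statistics* 52.

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

Drton, M. (2008). Multiple solutions to the likelihood equations in the Behrens–Fisher problem. *Statistics & Probability Letters* 78. arXiv:0705.4516.

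Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *Journal of the American Statistical Association* 102.

Guan, L., Chen, X. and Wong, W. H. (2018). Detecting strong signals in gene perturbation experiments: An adaptive approach with power guarantee and FDR control. arXiv:1807.06776.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.

Ignatiadis, N. and Sen, B. (2025). Empirical partially Bayes multiple testing and compound χ² decisions. *Annals of Statistics* 53. arXiv:2303.02887.

Jensen, J. L. (1992). The modified signed likelihood statistic and saddlepoint approximations. *Biometrika* 79.

Ling, W., Hong, W. and Ignatiadis, N. (2025). Empirical partially Bayes two sample testing. arXiv:2510.00432.

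Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Annals of Statistics* 42.

Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. *Biometrics Bulletin* 2.
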